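# The Limits of Speculation: Segmented Operations using Standard Vector Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

MMV-RAM models AI accelerators that pair a vector unit with an $s\times s$ matrix multiplication unit (MMU). Sobczyk, Sorrentino and Zouzias showed that it computes segmented scans and sums of length $n$ in $O(\log_s n)$ steps, by scanning speculatively and repairing the result with purpose-built circuits. We study these tasks with only *standard* vector instructions: elementwise operations, shifts and stride-$s$ copies, without indexed gathers or transposition. Entries have at least $\log n$ bits.

If the MMU is used only for scans, and vector and word lengths stay within a constant factor of those of the input, then segmented scan takes $\Theta(\log_s n+\log s/\log\log s)$ steps. The lower bound allows arbitrary elementwise functions, and combines the reversibility of prefix sums with Diophantine approximation. If the MMU may multiply by other fixed matrices, $O(\log_s n+\log^* s)$ steps suffice. In contrast, for $s\le n^{1/3}$ and words at most $n^{1/20}$ times as long as the entries, segmented sum takes $\Theta(\log n)$ steps, whichever matrices are used.

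## 1 Introduction

The matrix units of AI accelerators can compute prefix sums. One product with a triangular all-ones matrix scans every block of $s$ entries, and $O(\log_s n)$ products scan a vector of length $n$ [2, 3]. Sparse and irregular workloads need the *segmented* versions of these operations, where the block boundaries are part of the input.

Sobczyk, Sorrentino and Zouzias [1] handle them by speculation. The MMU scans as if there were no boundaries, and the vector unit (VCU) corrects the result. Their MMV-RAM model admits any uniform AC[0] circuit as a vector instruction, and both of their corrections use this freedom. Segmented scan uses a dedicated circuit, REVSPEC, which they point out may be too costly to build. Their simulation of it by ordinary instructions takes $O(\log s)$ steps at each recursion level, which brings the total back to $O(\log n)$. Segmented sum uses a compress circuit with all-to-all wiring. This leaves open how much of the speed-up can be obtained from the MMU and ordinary instructions alone.

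Earlier results do not settle the question. Blelloch [4] reduces segmented scan to a constant number of unsegmented scans, but one of them is a max-scan, which is not a matrix product. The qualitative obstacle to using only sums is familiar: a resettable memory cannot be built from a cascade of groups [6], or from a fixed program of prefix counts [7]. Those results do not allow long shifts, with which $O(\log n)$ instructions suffice [5]. The lower bounds for prefix problems in [8] count wires of constant-depth circuits, and those in [10] count rotations of packed vectors. Neither model has a scan instruction. The lower bounds for read/write streams [11] let heads move according to the data, so compress takes one pass there.

### 1.1 Contributions

We call an MMV-RAM algorithm *standard* if it uses only elementwise instructions, shifts, stride-$s$ copies and the MMU. This covers the whole instruction table of [1] except REVSPEC. A standard algorithm is *scan-based* if it uses the MMU only for block scans. Its *overhead* is the size in bits of its longest vector, divided by that of the input values.

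**Theorem 1.1 (Informal, see Thms. 4.1, 4.4, 4.6 and 5.1).** *Let $4\le s\le n$, and let the entries have $b\ge\log n$ bits. The following bounds hold for standard algorithms.*

| Task | Further assumptions | Steps |
|---|---|---|
| Segmented scan | scan-based, overhead $O(1)$ | $\Theta\big(\log_s n+\frac{\log s}{\log\log s}\big)$ |
| Segmented scan | scan-based, overhead $O(\rho)$, $1\le\rho\le s$ | $\Theta\big(\log_s n+\frac{\log s}{\log(\rho\log s)}\big)$ |
| Segmented scan | any fixed matrices, overhead $O(1)$ | $O(\log_s n+\log^* s)$ |
| Segmented sum | $s\le n^{1/3}$, words of at most $n^{1/20}b$ bits | $\Theta(\log n)$ |

These bounds have three consequences.

1. **Speculation saves exactly a factor $\Theta(\log\log s)$ on a block.** With standard instructions and constant overhead, a segmented scan of $s$ entries takes $\Theta(\log s)$ steps without the MMU, and $\Theta(\log s/\log\log s)$ steps with block scans. The simulation of REVSPEC in [1] can be improved by this factor and no further.
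2. **The MMU can do the correction itself.** With other fixed $0/1$ matrices, REVSPEC takes $O(\log^* s)$ standard steps. For $s\le n^{1/\log^* n}$ this recovers the $O(\log_s n)$ bound for segmented scan without special circuitry.
3. **Segmented sum is harder than segmented scan.** In the stated range, enlarging the MMU gives standard algorithms no asymptotic saving in steps for segmented sum, even if REVSPEC is added. The lower bound extends to sparse matrix-vector multiplication (SpMV) in CSR format.

The lower bounds are unconditional. They do not assume that algorithms are linear or that words are indivisible. Some restriction on the instructions is necessary, given the upper bounds of [1]. All results are asymptotic, and we make no claim about running times at current values of $s$.

### 1.2 Notation

Logarithms are base two and vectors are indexed from zero. We write $[P]$ for the indicator of a condition $P$, and $\|\alpha\|$ for the distance from $\alpha$ to the nearest integer. A *block* is one of the consecutive pieces of length $s$ of a vector. $\mathsf{MATMUL}(\mathbf u,\mathbf C)$ multiplies each block of $\mathbf u$, as a row, by the $s\times s$ matrix $\mathbf C$. With the upper-triangular all-ones matrix $\mathbf U_s$, it scans each block.

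### 1.3 Outline

Section 2 defines the tasks and Section 3 the instructions. Section 4 treats segmented scan, Section 5 treats segmented sum and SpMV, and Section 6 concludes.

## 2 Background and definitions

**Problem 2.1 (Segmented scan and sum).** The input is a vector $\mathbf x$ of $n$ nonnegative $b$-bit integers and a vector of flags $\mathbf f\in\{0,1\}^n$. A segment starts at position $0$ and at every flagged position. The *segmented scan* returns, for each $i$, the sum of $\mathbf x$ from the start of the segment of $i$ through $i$. The *segmented sum* returns the totals of the segments, stored consecutively.

**Problem 2.2 (Fill-forward).** Given values $\mathbf v$ and flags $\mathbf f$, return for each $i$ the value $\mathbf v(j)$ at the last flagged position $j\le i$, or $0$ if there is none. *Block fill-forward* does this separately in each block.

We use Dirichlet's theorem on simultaneous approximation [13, Chapter XI].

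**Fact 2.3.** *For reals $\alpha_1,\dots,\alpha_m$ and an integer $Q\ge1$, there is an integer $1\le q\le Q^m$ with $\|q\alpha_k\|\le 1/Q$ for all $k$.*

## 3 Standard algorithms in MMV-RAM

Throughout, $4\le s\le n$ and $b\ge\log n$. The memory has $n^{O(1)}$ addresses, each holding a word of $B\ge b$ bits. As in [1], vectors occupy consecutive addresses and matrices are stored in row-major order. A *standard algorithm* has a fixed finite set of instructions, of three kinds.

- **Elementwise.** Each address $i$ of an interval receives a function of $i$, of one scalar word, and of the words at $i+a_1$, $i+a_2$ and $i+a_3$. The *offsets* $a_k$ are arbitrary integers, common to the interval. This includes arithmetic, comparisons, masks, copies and shifts. Scalar instructions are the case of length one.
- **Strided.** $\mathsf{FILLS}$ copies the first entry of each block to the whole block. $\mathsf{GATHERS}$ collects the last entries of the blocks into a vector. $\mathsf{SCATTERS}$ writes a vector back to those positions.
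- **Matrix.** One call $\mathsf{MATMUL}(\mathbf u,\mathbf C)$. Its offset is the distance from the result to the operand $\mathbf u$.

The algorithm is *scan-based* if always $\mathbf C=\mathbf U_s$. The other right operands in the segmented algorithms of [1] add the first entry of a block to the rest, or take adjacent differences. Both can be replaced by $O(1)$ elementwise and strided steps.

Our lower bounds allow arbitrary elementwise functions. Our algorithms need only addition, subtraction, comparisons, masks, bitwise logic and bit shifts.

### 3.1 Cost model

Each instruction is one step. If the longest vector read or written has length $N\ge n$, the *overhead* is
$$\rho=\frac{NB}{nb}.$$
Right operands of the MMU do not count towards $N$. Those that depend only on $s$ are assumed to be stored in advance, as $\mathbf U_s$ is in [1]. We take $\mathbf x$ and the output to start at address $0$, which costs at most two copies.

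The *schedule* of a run is its sequence of instructions, addresses and lengths. It may depend on the input: each step is determined by the program counter and $O(1)$ words. There are $2^{O(T\log n)}$ schedules of at most $T$ steps.

**Fact 3.1.** *An unsegmented scan can be computed in $O(\log_s n)$ scan-based steps whose lengths sum to $O(n)$. Every standard algorithm for it needs $\Omega(\log_s n)$ steps.*

*Proof.* The algorithm is that of [3], as listed in [1]. For the lower bound, once the first $t$ steps of the schedule are known, every word depends on at most $(2s)^t$ entries of $\mathbf x$. A decision tree can therefore follow a run of $T$ steps and find the last output with $O(T(2s)^T)$ queries. It must query all $n$ entries. ∎

## 4 Segmented scan

### 4.1 A lower bound for speculation

A prefix sum can be undone. If its value is known at both ends of an interval, then a change to the input inside the interval cannot spread towards either end. A segmented scan, however, must carry a value to the end of its segment and then forget it. A shift can cancel a value in this way, but only at a distance related to its offset. We show that few offsets cannot serve all segment lengths.

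**Theorem 4.1.** *Every scan-based algorithm for segmented scan with overhead at most $\rho$ needs*
$$\Omega\left(\log_s n+\frac{\log s}{\log(\rho\log s)}\right)\text{ steps.}$$

*Proof.* The first term is Fact 3.1. For the second, we may assume that $s$ exceeds a large constant. Suppose the algorithm takes $T\ge1$ steps, padding shorter runs, and set
$$Q=\lceil 2^9\rho\log^3 s\rceil,\qquad \varepsilon=1/Q.$$
It suffices to derive a contradiction from
$$Q^{3T+1}\le\sqrt s. \tag{1}$$
Note that (1) implies $T\le\log s$, and hence $8T\varepsilon\le 1/64$.

**The inputs.** Let $\Lambda=\lfloor\frac12\log s\rfloor$, and take $\Lambda$ disjoint regions of length $\lfloor n/\Lambda\rfloor$. For $r=1,\dots,\Lambda$, place in region $r$
$$n_r=\left\lfloor\frac{n}{\Lambda2^r}\right\rfloor\ge\frac{n}{2^r\log s}$$
consecutive segments of length $2^r$. Call their first positions *heads*, and make every leftover position a segment of its own. This fixes $\mathbf f$. Let $X$ be the set of inputs that are arbitrary at the heads and zero elsewhere. On these inputs, the output throughout the segment of a head equals the value at that head.

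**A period adapted to the schedule.** Fix a schedule. Its elementwise and matrix steps have at most $3T$ offsets. Apply Fact 2.3 to these offsets divided by $\sqrt s$, and put $\theta=q/\sqrt s$. By (1),
$$s^{-1/2}\le\theta\le\varepsilon,\qquad \|\theta a\|\le\varepsilon\ \text{ for every offset }a. \tag{2}$$
The *phase* $\varphi(i)$ of an address $i$ is the fractional part of $\theta i$. Choose the integer $r$ with
$$4T\varepsilon\le\theta2^r<8T\varepsilon. \tag{3}$$
By (2), $4\le2^r\le\sqrt s$, so region $r$ exists. Call a head *good* if it lies in this region and has phase in $[\frac14,\frac12]$.

Over the heads $j$ of the region, the numbers $\theta j$ form an arithmetic progression with difference $\eta=\theta2^r<1/64$. Moreover, $n_r\eta\ge\sqrt s/\log s$. The progression spans at least $n_r\eta-3$ complete intervals between consecutive integers, each of which gives at least $1/(4\eta)-1$ good heads. For large $s$, the number of good heads is therefore at least
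$$\frac{n_r}{8}\ge\frac{\theta nQ}{64\,T\log s}\ge 8\theta\rho Tn. \tag{4}$$

**The record.** Call an address $i$ a *cut* if $\lfloor\theta(i+1)\rfloor>\lfloor\theta i\rfloor$. The *record* of a run consists of:

- the scalar operand of each elementwise step;
- the at most $\lceil N/s\rceil$ words copied by each strided step;
- the results of each matrix step at all cuts and all block ends.

Each step contributes at most $\theta N+N/s+2\le5\theta N$ words. The record thus has at most
$$5\theta NTB=5\theta\rho Tnb\ \text{ bits.} \tag{5}$$

**Claim.** *Two inputs in $X$ that follow this schedule, have the same record, and agree outside the good heads are equal.*

Suppose not. Let $j$ be a head of largest phase at which they differ, and put
$$J_t=\left[\tfrac14-t\varepsilon,\ \varphi(j)+t\varepsilon\right]\subset(0,1)\qquad(0\le t\le T).$$
We show by induction that after $t$ steps, the two memories differ only at addresses with phase in $J_t$. This holds for $t=0$.

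By (2), if $a$ is an offset and $\varphi(i+a)\in J_{t-1}$, then $\varphi(i)\in J_t$. This settles elementwise steps, since their scalar operands agree. A strided step writes the same words in both runs.

For a matrix step, let $u(i)$ be the operand entry aligned with result address $i$. The two runs can disagree on $u(i)$ only if $\varphi(i)\in J_t$. Split the result into intervals that end at the recorded addresses. Each interval lies in one block, and the phase increases along it. Consider an address $i$ in such an interval.

- If $\varphi(i)$ is above $J_t$, the result at $i$ is the recorded result at the end of the interval, minus the entries $u(i')$ with $i'>i$ in the interval. All these $i'$ have phase above $J_t$.
- If $\varphi(i)$ is below $J_t$, the result at $i$ is the recorded result just before the interval (zero if the interval starts a block), plus the entries $u(i')$ with $i'\le i$ in the interval. All these $i'$ have phase below $J_t$.

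In both cases the runs agree at $i$, which completes the induction.

The outputs must differ at address $j+2^r-1$. By (3), its phase is $\varphi(j)+\theta(2^r-1)$, which is less than $1$ and at least $\varphi(j)+2T\varepsilon$. It lies outside $J_T$, and the claim follows.

**Counting.** By the claim, (4) and (5), the fraction of $X$ that follows any one schedule is at most
$$2^{-3\theta\rho Tnb}\le2^{-\sqrt n}.$$
There are only $2^{O(\log^2n)}$ schedules, a contradiction. ∎

The proof uses subtraction to move backwards through a scan. This is the point at which it fails for the max-scan of [4].

### 4.2 Reduction to a single block procedure

Our algorithms use the usual contraction scheme [1, 4]. We arrange it so that one call handles the blocks of all recursion levels.

**Lemma 4.2.** *Suppose block fill-forward on $O(n)$ nonnegative entries of $O(b)$ bits takes $\tau\ge1$ steps of length $O(n)$. Then segmented scan takes $O(\log_s n+\tau)$ steps of length $O(n)$, whose lengths sum to $O(n\tau)$. All additional steps are scan-based and need only $O(b)$-bit words.*

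*Proof.* Compute the unsegmented scan $\hat{\mathbf x}$ by Fact 3.1. The answer is $\hat{\mathbf x}$ minus the fill-forward of $(\mathbf v_0,\mathbf f_0)=(\hat{\mathbf x}-\mathbf x,\mathbf f)$.

Pad $(\mathbf v_h,\mathbf f_h)$ with zeros to whole blocks. For each block, let $\mathbf f_{h+1}$ say whether it has a flag, and let $\mathbf v_{h+1}$ hold the value at its last flag, or zero. This takes $O(1)$ steps: the last flag is the one where the block scan of $\mathbf f_h$ equals the block total, so we mask, scan and gather. Stop when one block remains.

The levels have total length $O(n)$. Store them consecutively and call block fill-forward once. This gives the full answer at the top level. At level $h$, only positions with no flag at or before them in their block need a correction. In block $k\ge1$, they take entry $k-1$ of the answer at level $h+1$. A scatter, a shift, a fill and a masked addition supply it. ∎

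We now describe operations on one block, with positions $0,\dots,s-1$. They run on all blocks simultaneously. Positions within blocks are obtained by scanning the all-ones vector. Vectors are zero outside the block, and $(Z^a\mathbf u)(i)=\mathbf u(i-a)$ denotes a shift, masked at the block boundary.

Fix powers of two $1=m_0<m_1<\dots<m_L$ with $m_L\ge s$. A *$c$-cell* is an interval $[km_c,(k+1)m_c)$, and its *parent* is the $(c+1)$-cell containing it. A cell is *complete* if it lies inside the block, and *flagged* if it contains a flag. For a complete $c$-cell $C$ with $c<L$, define:

- $t(C)$, the value at the last flag in $C$, or $0$;
- $\kappa(C)$, the number of flagged $c$-cells in its parent, up to and including $C$;
- $y(C)$, the value $t(C')$ of the last of these flagged cells $C'$, or $0$.

**Lemma 4.3.** *All values $t$ and $\kappa$, and the indicators of flagged cells, can be computed in $O(L)$ scan-based steps. Given all values $y$, block fill-forward takes $O(L)$ further scan-based steps.*

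*Proof.* To broadcast the entry at a fixed position of every $c$-cell, shift it to the start of the cell and mask the rest, obtaining $\mathbf w$. Then scan $\mathbf w-Z^{m_c}\mathbf w$. To scan within cells, scan the block and subtract the broadcast of the sum preceding each cell. So cell scans, totals of complete cells and broadcasts take $O(1)$ steps per level. They give the indicators and $t$ as in Lemma 4.2. Scanning the indicators within parents gives $\kappa$.

A flagged position keeps its own value. For an unflagged position $i$, let $c$ be least such that the $(c+1)$-cell of $i$ has a flag before $i$. If there is no such $c$, the answer is $0$. Otherwise it is $y(C)$, where $C$ is the $c$-cell just before that of $i$. This cell is complete and has the same parent. For each $c$, two cell scans of $\mathbf f$ identify the relevant positions, and a broadcast and a shift deliver $y(C)$. ∎

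### 4.3 A matching scan-based algorithm

Let $R\ge4$ be a power of two, and take $m_c=R^c$ and $L=\lceil\log_R s\rceil$. We treat $\kappa(C)\in\{0,\dots,R\}$ as a label. Cell $C$ needs the value of the unique flagged cell with the same parent and label, if there is one. One scan for each level and label would take $LR$ steps. We reduce this to $O(L+R)$ by letting the levels share their scans.

There are eight rounds, indexed by $e\in\{0,1\}$ and $r\in\{0,1,2,3\}$. A round concerns the levels $c\equiv e\pmod2$, and uses the following definitions on all integer positions.

- The *port* of a $c$-cell is its position whose $c$ lowest base-$R$ digits all equal $r$.
- A *level-$c$ zone* is a maximal interval on which $\lfloor i/R^{c+1}\rfloor\not\equiv r\pmod4$. It consists of three consecutive $(c+1)$-cells.
- A complete $c$-cell is *active* if its parent is the middle cell of a zone.

Each complete cell below level $L$ is active in exactly one round. Since $4$ divides $R$, we have the following separation property:
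$$\text{if } c'\ge c+2,\text{ no port of level }c'\text{ lies in a zone of level }c. \tag{6}$$

**Algorithm 4.1: one round.** Sums range over the levels $c<L$ with $c\equiv e\pmod 2$, and $a_c=R^{c+1}$.

1. Let $\mathbf t_c$ and $\boldsymbol\kappa_c$ hold $t(C)$ and $\kappa(C)$ at the ports of active $c$-cells $C$, and zero elsewhere.
2. $\mathbf u\gets\sum_c(\mathbf t_c-Z^{a_c}\mathbf t_c)$.
3. $\mathbf k\gets\sum_c(Z^{-a_c}\boldsymbol\kappa_c+\boldsymbol\kappa_c+Z^{a_c}\boldsymbol\kappa_c)$.
4. For $\gamma=1,\dots,R$, let $\mathbf S_\gamma$ be the block scan of $\mathbf u$ masked by $[\mathbf k=\gamma]$. Let $\mathbf S_0=0$.
5. $\mathbf z(i)\gets\mathbf S_{\mathbf k(i)}(i)$ for all $i$.
6. For each active $c$-cell with port $p$, return $\mathbf z(p)-\mathbf z(p-a_c)$.

**Theorem 4.4.** *For $1\le\rho\le s$, segmented scan has a scan-based algorithm with overhead $O(\rho)$ and*
$$O\left(\log_s n+\frac{\log s}{\log(\rho\log s)}\right)\text{ steps.}$$

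*Proof.* We first show that Algorithm 4.1 returns $y(C)$ for every active $c$-cell $C$. Let $p$ be its port. The positions $p-a_c$, $p$ and $p+a_c$ are level-$c$ ports in the three parts of one zone. They are not used by another cell of level $c$, nor, by (6), by a cell of another level. So $\mathbf k$ equals $\gamma=\kappa(C)$ at those of them that lie in the block.

If $\gamma=0$, the algorithm returns $0$, as required. Otherwise it returns
$$\sum_{i\in K}\mathbf u(i)\,[\mathbf k(i)=\gamma],\qquad K=(p-a_c,\,p].$$
This also holds if $p-a_c<0$. We consider the contribution of each level.

- **Higher levels.** The interval $K$ lies in a level-$c$ zone, so by (6) they contribute nothing.
- **Lower levels.** Each value and its negative copy have the same label and lie in one zone. By (6), that zone contains neither $p-a_c$ nor $p$. It is therefore inside $K$ or disjoint from it. In the first case the negative copy precedes $p$, so it lies in the block and the two cancel.
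- **Level $c$.** Negative copies lie in the last third of a zone, which $K$ does not meet. What remains are the values $t(C')$ of the cells $C'$ with label $\gamma$ in the parent of $C$, up to $C$. Exactly one of these cells is flagged, and its value is $y(C)$.

Lines 4 and 5 take $O(R)$ steps, and the other lines take $O(L)$. All numbers have $O(b)$ bits. Taking $R$ to be the least power of two that is at least $\max(4,\sqrt{\log s})$, Lemma 4.3 gives block fill-forward in $O(\log s/\log\log s)$ steps with constant overhead.

Longer words allow the $R$ scans to be done at once. Every value is nonnegative and precedes its negative copy, so $0\le\mathbf S_\gamma(i)<2^w$ for some $w=O(b)$. Scan the vector with entries $\mathbf u(i)2^{w\mathbf k(i)}$, and extract the $w$-bit field number $\mathbf k(i)$ at position $i$. Field $0$ is zero, because $\kappa(C)=0$ implies $t(C)=0$. This performs lines 4 and 5 in $O(1)$ steps on $O(Rb)$-bit words. With $R=\Theta(\rho)$, block fill-forward takes $O(1+\log s/\log(2\rho))$ steps.

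Take the better of the two choices and apply Lemma 4.2. ∎

**Corollary 4.5.** *With constant overhead, a scan-based implementation of REVSPEC on one block takes $\Theta(\log s/\log\log s)$ steps.*

*Proof.* REVSPEC maps the scans of $\mathbf x$ and $\mathbf f$ to the segmented scan. Scans and their inverses take $O(1)$ steps on one block. Apply Theorems 4.1 and 4.4 with $n=s$. ∎

The case $n=s$ is also a statement about machines with a unit-cost prefix sum: with standard instructions and constant overhead, segmented scan takes $\Theta(\log n/\log\log n)$ steps on them.

### 4.4 Reverting speculation on the MMU

With arbitrary right operands, every fixed linear map on a block costs one step. A cell of length $m$ can then hold the data for $m$ levels of a binary tree. The resulting recursion follows the pattern of the prefix circuits of Chandra, Fortune and Lipton [9].

**Theorem 4.6.** *Segmented scan has a standard algorithm with constant overhead and $O(\log_s n+\log^* s)$ steps, whose lengths sum to $O(n\log^* s)$. Its right operands are $0/1$ matrices that depend only on $s$.*

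*Proof.* Take $m_{c+1}=m_c2^{m_c}$, so that $L=O(\log^* s)$. The top cell is simply treated as the whole block. By Lemmas 4.2 and 4.3, it suffices to compute $y$ at each level in $O(1)$ steps.

Write $m=m_c$, and number the cells in a parent from $0$ to $2^m-1$. For $0\le d<m$, the *$d$-group* of a cell is the aligned group of $2^d$ cells containing it. Considering complete cells only, define
$$p(\alpha,d)=t(\alpha)\,[\text{no cell after }\alpha\text{ in its }d\text{-group is flagged}].$$
If bit $d$ of $\beta$ is $1$, let $q(\beta,d)$ be the sum of $p(\alpha,d)$ over the $d$-group just before that of $\beta$. This is the value at the last flag of that group, or zero. If the bit is $0$, let $q(\beta,d)=0$. Then
$$y(\beta)=t(\beta)+\sum_{d<m}q(\beta,d)\,[\text{no cell }\le\beta\text{ in the }d\text{-group of }\beta\text{ is flagged}].$$

This is immediate if $\beta$ is flagged or no earlier cell is. Otherwise, let $\alpha$ be the last flagged cell before $\beta$, and let $h$ be the highest bit in which they differ. For $d<h$ we have $q(\beta,d)=0$. For $d>h$ the indicator is zero. The term $d=h$ equals $t(\alpha)$.

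Store the quantities indexed by $(\alpha,d)$ at position $d$ of cell $\alpha$. Each indicator tests whether a count of flagged cells is zero. These counts, the map from $p$ to $q$, and the final sum are fixed linear maps with $0/1$ coefficients. All remaining operations are elementwise. ∎

## 5 Segmented sum

Segmented sum must also move its results across the vector, and no choice of matrices avoids this cost. We allow extra instructions here. Call an instruction *tile-local* if it divides up to three operands into consecutive tiles of a common length at most $n^{1/3}$, and computes each equally long result tile from the corresponding operand tiles. Examples are REVSPEC for $s\le n^{1/3}$, and indexed gathers or transpositions within a tile.

The proof uses the observation, familiar from read/write streams [11], that $T$ passes bring only $2^{O(T)}$ parts of the input together. Heavily contracted vectors are treated as common information, in the manner of Valiant [14].

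**Theorem 5.1.** *Let $s\le n^{1/3}$ and $B\le n^{1/20}b$. Every standard algorithm for segmented sum needs $\Omega(\log n)$ steps, even with additional tile-local instructions and vectors of any polynomial length. Conversely, $O(\log n)$ standard steps suffice, with constant overhead.*

*Proof.* Let $n$ be large, and suppose the algorithm takes $T\le(\log n)/50$ steps. Then $4^T\le n^{1/25}$.

**The inputs.** Put $\ell=\lceil n^{4/5}\rceil$ and $g=\lfloor n^{1/10}/4\rfloor$. For $g\le k<2g$, let *piece* $k$ be the interval $[2\ell k^2,\,2\ell k^2+\ell)$. The pieces are disjoint and lie in $[0,n)$. Flag exactly their positions, and let $\mathbf x$ be arbitrary on them and zero elsewhere. The segmented sum copies piece $k$ to the $\ell$ addresses starting at $1+(k-g)\ell$.

**Routes.** Fix a schedule and put $\sigma=n^{1/3}$. Record all scalar operands and all right operands of the MMU, at most $Ts^2$ words in total.

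Apart from these operands, a word at address $j$ can affect address $i$ in one step only if $|i-(\lambda j+a)|\le\sigma$ for one of at most four pairs $(\lambda,a)$ determined by the step. Here $\lambda\in\{1,s,1/s\}$, and the pair $(1,0)$ accounts for unchanged words.

A *route* of length $t$ chooses one pair for each of the first $t$ steps, so there are at most $4^t$ routes. Let $j\mapsto\lambda_uj+\alpha_u$ be the composition of its first $u$ affine maps. If input address $j$ reaches address $i$ along the route, then
$$\left|\frac{i-\alpha_t}{\lambda_t}-j\right|\le\sum_{u=1}^t\frac{\sigma}{\lambda_u}. \tag{7}$$
Call the route *fine* if all $\lambda_u\ge1/\sigma$. For a fine route, the right side of (7) is at most $T\sigma^2\le\ell$.

Suppose a route first fails to be fine at step $t$. Then the addresses it reaches at that step from $[0,n)$ lie in an interval of length at most $n/\sigma+2(T+1)\sigma=O(n^{2/3})$. For every such route, also record the contents of this interval after step $t$. The whole record has
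$$O(4^Tn^{2/3}B)=O(n^{0.76}b)\le\ell b/2\ \text{ bits.}$$

Consider two runs with this schedule and the same record. Every word in which they differ is reached from a differing input entry along a fine route. Indeed, such a word has a differing predecessor, which by induction is reached along a fine route. The extended route is also fine, since otherwise the word would be recorded.

**A route serves few pieces.** A fine route of length $T$ *serves* piece $k$ if it leads from an input address of that piece to one of its output addresses. Dividing (7) by $2\ell$ shows that in this case
$$|k^2-\mu(k+\xi_k)-\nu|\le1\quad\text{for some }\xi_k\in[0,1),$$
where $\mu=1/(2\lambda_T)>0$ and $\nu$ depend only on the route.

If the route serves at least three pieces, two of them satisfy $k_2-k_1\ge2$. Subtracting their inequalities gives
$$\mu\le\frac{k_2^2-k_1^2+2}{k_2-k_1-1}\le8g.$$
Every served $k$ then satisfies $|k^2-\mu k-\nu|\le9g$. So $(k-\mu/2)^2$ lies in a fixed interval of length $18g$, which allows only $O(\sqrt g)$ integers $k$.

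**Counting.** Together, the fine routes serve $O(4^T\sqrt g)=o(g)$ pieces, so some piece is served by none. Two inputs with the same schedule and record cannot differ only on that piece, because their outputs for it would agree. Hence each schedule is followed by at most a fraction $2^{-\ell b/2}$ of the inputs. There are only $2^{O(\log^2n)}$ schedules, a contradiction.

**The upper bound.** Use the SCD algorithm of [1]: scan, compress to the segment ends, and take differences. Implement compress by the classical masked shifts [12]. A retained entry $i$ must move left by $d(i)$, the number of discarded entries before it, which one scan computes. For $h=0,\dots,\lfloor\log n\rfloor$, shift by $2^h$ the entries whose displacement has bit $h$ set, carrying their displacements with them. Retained entries $i<i'$ never collide, because for every $h$,
$$(d(i')\bmod2^h)-(d(i)\bmod2^h)\le d(i')-d(i)<i'-i.$$
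This takes $O(\log n)$ steps. ∎

**Corollary 5.2 (SpMV).** *Under the assumptions of Theorem 5.1, multiplying an $n\times n$ CSR matrix with $n$ stored entries by a vector needs $\Omega(\log n)$ steps.*

*Proof.* Use the segments above as rows and $\mathbf x$ as the array of stored values. Pad with empty rows and multiply by the all-ones vector. The result begins with the segmented sum. All input arrays other than $\mathbf x$ are fixed, so the same proof applies. ∎

**Remark 5.3.** The proofs of Theorems 4.1 and 5.1 use fixed flag vectors. Both bounds therefore hold even if arbitrary functions of the flags are placed in memory beforehand.

## 6 Conclusion & future work

With standard vector instructions, the two speed-ups of [1] behave differently. For segmented scan with constant overhead, using the MMU only for scans adds $\Theta(\log s/\log\log s)$ steps, and other fixed matrices reduce this term to $O(\log^* s)$. For segmented sum in the range of Theorem 5.1, the speed-up needs a further instruction that moves data beyond a tile.

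Two questions remain. The first is whether REVSPEC can be implemented in $O(1)$ standard steps with constant overhead, since our phase argument does not apply to general right operands. The second is how steps and work trade off for segmented sum when a whole vector can be transposed in one step, a case that Theorem 5.1 does not cover.
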